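\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Fac}{\mathsf{Fac}}
\newcommand{\St}{\mathsf{St}}
\newcommand{\SSL}{\mathsf{SSL}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\True}[1]{\llbracket #1\rrbracket}

\title{A Logic of Secrecy without a Dealer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang's logic $\SSL$ of secrecy on simplicial models is complete for two or more agents, and the proof hands the agents additive shares of the global state. We determine how much of this survives when nobody deals the shares. The agents start with independent inputs and communicate reliably over a fixed connected network, whose channels are sets of agents. The language is Wang's, with individual knowledge and secrecy only.

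For every such network, a secrecy model has a dealer-free representation if and only if it satisfies a two-step pasting condition. The representation can be taken finite when the model is finite. This gives a finite, strongly complete axiomatization for each network. The system $\SSL$ itself stays complete exactly when there are at least three agents and deleting the channels of any one agent leaves the others connected. On every other connected network, some model with three facets has no dealer-free representation.

Removing the dealer also has a computational price. On a connected point-to-point network, satisfiability is NEXPTIME-complete if there is a bridge and PSPACE-complete otherwise. On every fixed connected network it is in 2EXPTIME, and a network with four agents and three channels is 2EXPTIME-complete.
\end{abstract}

\section{Introduction}

\subsection{Motivation: who deals the shares?}

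Wang~\cite{wang} adds a secrecy operator $S_a$ to simplicial epistemic logic~\cite{glr} and axiomatizes it by a system $\SSL$. The central step in the completeness proof is a \emph{share representation theorem}. It turns a model with hidden global information into a simplicial one by giving the agents group elements whose sum names the global state.

This construction constrains all local states at once, as if a trusted dealer had prepared them. The agents of a distributed system often have no such help. Any correlation between their states must then come from messages, and messages create knowledge. We ask whether the representation and completeness theorems can be strengthened so that they use only complexes that the agents can produce themselves.

\subsection{Why the network matters}

Suppose that, when $p$ is true, a dealer tells exactly one of $a$ and $b$, and otherwise says nothing. A third agent $c$ considers it possible that $p$ is a secret of $a$, and also that it is a secret of $b$.

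Now suppose there is no dealer and all communication between $a$ and $b$ passes through $c$. Take two executions that look the same to $c$, one of each kind. We can combine $a$'s side of the first with $b$'s side of the second. In the resulting execution $p$ is a secret of both agents, which is impossible. So a network can validate secrecy principles that $\SSL$ does not prove. Our task is to find all of them.

\subsection{Main idea of the paper}

Split the agents into two groups, and call an agent a \emph{monitor} if she hears every channel between the groups. Executions that are linked by the uncertainty of monitors can be recombined across the split. We prove that this is the only obstruction to removing the dealer, and that chains of two uncertainty steps suffice.

For the proof we unravel a model into a forest. Each channel carries the name of a region of the forest, and every tuple of local states that agree on the channels becomes a facet. This creates many unintended facets. An induction on the subtree spanned by such a facet shows that recombination already provides a counterpart in the original model. The same subtrees yield the upper bounds on complexity.

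\subsection{Main results and contributions}

Fix a connected network $H$ on at least two agents.
\begin{enumerate}
\item We characterize the models that have a dealer-free representation over $H$, and show that finiteness can be preserved (Theorem~\ref{thm:rep}).
\item We axiomatize dealer-free models over $H$ by finitely many additional schemes (Theorem~\ref{thm:complete}). We determine exactly when Wang's two theorems hold unchanged without a dealer, and give a three-facet counterexample in all other cases (Theorem~\ref{thm:robust}).
\item We show that satisfiability is NEXPTIME-hard if some split has two monitors, and PSPACE-complete otherwise. It is always in 2EXPTIME, and a four-agent network attains this bound (Theorem~\ref{thm:complexity}).
\end{enumerate}
When all channels join two agents, $H$ is a connected graph and the classification is complete:
\begin{center}
\begin{tabular}{lll}
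\hline
Graph & $\SSL$ without a dealer & Satisfiability\\
\hline
at least three vertices, no cut vertex & complete & PSPACE-complete\\
a cut vertex, no bridge & incomplete & PSPACE-complete\\
a bridge & incomplete & NEXPTIME-complete\\
\hline
\end{tabular}
\end{center}

Section~\ref{sec:related} credits earlier work. Sections~\ref{sec:semantics} and~\ref{sec:axioms} give the models and axioms. Section~\ref{sec:meta} proves representation and completeness, Section~\ref{sec:complexity} proves the complexity bounds, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}

\subsection{Simplicial representation}

We take from Wang~\cite{wang} the language, the semantics, the canonical model, the lifting of neighborhoods, and the use of additive shares to separate facets with the same vertices. Bjorndahl and Sink~\cite{bs} give a related representation for knowledge alone, which preserves finiteness. Neither construction restricts how local states become correlated.

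\subsection{Knowledge under communication constraints}

Fagin, Halpern and Vardi~\cite{fhv} show that assumptions on message-passing systems can force axioms beyond S5. The closest predecessor of our axiomatization is due to Lomuscio, van der Meyden and Ryan~\cite{lmr}. They axiomatize knowledge for agents with independent initial states who communicate only by broadcast, and prove decidability. This corresponds to the knowledge fragment of our logic for a single public channel. With two agents that fragment is $\mathrm{S5}\times\mathrm{S5}$, whose NEXPTIME-completeness is known~\cite{marx}.

Kane and Naumov~\cite{kn} and Naumov and Tao~\cite{nt} axiomatize knowledge on chains and on graphs by gateway principles. As we do, they describe runs by locally compatible channel values. Their observers are single channels, and their atomic propositions concern single channels. Here an observer sees all her channels together, a channel may have any number of members, and atoms may depend on the whole execution.

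\subsection{Private computation}

Recombining executions across a partition is a standard way to prove impossibility in private computation~\cite{ck}. Three parties with pairwise private channels can replace a trusted party against one curious participant~\cite{bgw}. The role of 2-connectivity is studied in~\cite{bjlm,beimel}, and connectivity conditions for partial broadcast in~\cite{fy}. The necessity of our pasting condition, and the shape of the condition in Theorem~\ref{thm:robust}, follow this tradition. Those papers concern probability distributions, whereas our notion of knowledge is possibilistic.

\subsection{Position of the present work}

What we add is the sufficiency of pasting for every model on every connected network, including networks on which general private computation fails. The axiomatizations and complexity bounds rest on this. For finite representations we use a theorem of B\'ar\'any, Gottlob and Otto~\cite{bgo}.

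\section{Syntax and Semantics}\label{sec:semantics}

\subsection{Secrecy models and their covers}

Let $A$ be a finite set of $n\ge2$ agents. Formulas are given by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\land\varphi\mid K_a\varphi\mid S_a\varphi ,
\]
and $\hK_a$ abbreviates $\neg K_a\neg$.

\begin{definition}[Secrecy model~\cite{wang}]
A \emph{model} $M$ has a non-empty set $\Fac(M)$ of facets, a valuation on facets, and a vertex $v_a(X)$ of colour $a$ for each facet $X$ and agent $a$. Every vertex belongs to a facet. Write $X\sim_aY$ if $v_a(X)=v_a(Y)$, and let $\St(v)$ be the set of facets with vertex $v$. Each vertex $v$ of colour $a$ carries a family $N_a(v)$ of sets of facets, subject to:
\begin{enumerate}
\item[\textbf{(SN)}] if $U\in N_a(v)$, $X\in\St(v)$ and $b\ne a$, then $X\sim_bY$ for some $Y\notin U$.
\end{enumerate}
The model is \emph{simplicial} if each facet is determined by its vertices.
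\end{definition}

General models are Wang's auxiliary-colour models with the auxiliary vertices omitted. A \emph{complex} is the facet and vertex structure of a simplicial model. With $\True\varphi$ the set of facets satisfying $\varphi$, the modal truth conditions are
\begin{align*}
M,X\models K_a\varphi&\quad\text{iff}\quad \St(v_a(X))\subseteq\True\varphi,\\
M,X\models S_a\varphi&\quad\text{iff}\quad M,X\models K_a\varphi\text{ and }\True\varphi\in N_a(v_a(X)).
\end{align*}
For $B\subseteq A$, write $X\sim_BY$ if $X\sim_aY$ for \emph{all} $a\in B$. A \emph{$B$-path} is a sequence of facets in which each step is $\sim_a$ for \emph{some} $a\in B$.

\begin{definition}[Cover]
A \emph{cover} of $M$ is a complex $C$ with a surjection $f:\Fac(C)\to\Fac(M)$ that maps $\St(v_a(X))$ onto $\St(v_a(fX))$ for all $X$ and $a$. We give $X$ the valuation of $fX$ and put
\[
N_a(v_a(X))=\{f^{-1}U\mid U\in N_a(v_a(fX))\}.
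\]
\end{definition}

Covers are our notion of representation. Wang's share model is a cover, and the argument of~\cite[Section~5.5]{wang} applies to any cover.

\begin{lemma}\label{lem:cover}
A cover is a simplicial secrecy model, and $X$ and $fX$ satisfy the same formulas.
\end{lemma}

\begin{proof}
Witnesses for (SN) lift because stars map onto stars. By induction, $\True\varphi_C=f^{-1}\True\varphi_M$. The step for $K_a$ uses the condition on stars. The step for $S_a$ also uses that $U\mapsto f^{-1}U$ is injective.
\end{proof}

\subsection{Dealer-free models}

\begin{definition}[Network]
A \emph{network} $H$ is a family of subsets of $A$ of size at least two, called \emph{channels}. A \emph{cut} is an ordered partition $(L,R)$ of $A$ into non-empty sets. A channel \emph{crosses} the cut if it meets both sides. A \emph{monitor} of the cut is an agent who belongs to every crossing channel.
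\end{definition}

\paragraph{Standing assumption.} The network $H$ is fixed and \emph{connected}: every cut is crossed by some channel.

\begin{definition}[Dealer-free complex]
A complex is \emph{dealer-free over $H$} if there are functions $m_e$ for $e\in H$, each defined on the vertices with colour in $e$, such that a tuple $(v_a)_{a\in A}$ of vertices of the respective colours is a facet exactly when
\[
m_e(v_a)=m_e(v_b)\qquad\text{for all }e\in H\text{ and }a,b\in e.
\]
A \emph{dealer-free model} is any secrecy model on such a complex.
\end{definition}

The value $m_e$ stands for the transcript of channel $e$. To justify the definition, consider protocols of the following kind. Each agent receives an input, which includes any coin tosses, from her own non-empty set. All combinations of inputs are possible. In each of finitely many rounds, she writes on each of her channels a message determined by her \emph{view}. The view consists of her input and everything written earlier on her channels. The \emph{protocol complex} has the tuples of final views as facets.

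\begin{proposition}\label{prop:protocol}
Every protocol complex over $H$ is dealer-free. Conversely, every dealer-free model is, with the same true formulas at each facet, a union of connected components of a model on a protocol complex. Hence the two classes have the same consequence relation.
\end{proposition}

\begin{proof}
Let $m_e$ extract the transcript of $e$ from a view. Given views that agree on all channels, run the protocol on their inputs. By induction on rounds, this run produces exactly those views.

For the converse, let the inputs of $a$ be the vertices of colour $a$ in the given model $M$. In the first round, an agent with input $v$ writes $m_e(v)$ on each of her channels $e$. Anyone who sees two different values on one channel raises an alarm. Alarms are forwarded for $n-1$ further rounds and so reach everybody. The runs without an alarm therefore share no vertex with the other runs, and they form a copy of the complex of $M$.

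Extend the valuation arbitrarily. Give the new vertices empty neighborhoods, and give an old vertex $v$ the family $\{U\mid U\cap\Fac(M)\in N_a(v)\}$. Then (SN) holds, and truth at old facets is preserved by induction on formulas.
\end{proof}

\subsection{A running example}

\begin{example}[A secret with an unknown owner]\label{ex:running}
For $a\ne b$, the simplicial model $M_{ab}$ has three facets $X_a,W,X_b$. Agent $a$ distinguishes only $X_a$ from the other two, agent $b$ distinguishes only $X_b$ from the other two, and every other agent has a single vertex. Let $\True p=\{X_a,X_b\}$ and
\[
N_a(v_a(X_a))=N_b(v_b(X_b))=\{\True p\},
\]
with all other neighborhoods empty. The facet $W$ witnesses every instance of (SN). For all $c\ne a$ and $d\ne b$,
\[
M_{ab},W\models\hK_cS_ap\land\hK_dS_bp .
\]
\end{example}

\subsection{Immediate semantic consequences}

\begin{definition}[Pasting]
A model \emph{has pasting} if the following holds for every cut $(L,R)$ and all its monitors $c,d$, possibly equal:
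\[
X\sim_cW\sim_dY\quad\Longrightarrow\quad\text{there is a facet $Z$ with $Z\sim_LX$ and $Z\sim_RY$.}
\]
\end{definition}

\begin{lemma}\label{lem:necessary}
Dealer-free models have pasting, and so does every model with a dealer-free cover.
\end{lemma}

\begin{proof}
In a dealer-free model, $X$, $W$ and $Y$ carry the same value on each crossing channel, because that channel contains $c$ and $d$. So the $L$-vertices of $X$ and the $R$-vertices of $Y$ form a facet. For the second claim, lift the path $X\sim_cW\sim_dY$ to the cover, paste there, and apply $f$.
\end{proof}

\begin{lemma}[Pasting along paths]\label{lem:paths}
Let $M$ have pasting and let $T$ be the set of monitors of $(L,R)$. If a $T$-path joins $X$ to $Y$, then some $Z$ satisfies $Z\sim_LX$ and $Z\sim_RY$.
\end{lemma}

\begin{proof}
We use induction on the length of the path, for $(L,R)$ and $(R,L)$ together. Lengths at most two are immediate. Let a longer path begin with $X\sim_cX'$ and end with $Y'\sim_dY$.

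If $c\in L$, induction gives $Z'$ with $Z'\sim_LX'$ and $Z'\sim_RY$. Then $X\sim_cZ'$, and we paste $X$ with $Z'$. The case $d\in R$ is symmetric. In the remaining case, $c\in R$ and $d\in L$. Induction gives $Z'$ with $Z'\sim_RX$ and $Z'\sim_LY'$. Then $X\sim_cZ'\sim_dY$, and pasting applies directly.
\end{proof}

\section{Axiomatic System}\label{sec:axioms}

\subsection{The system \texorpdfstring{$\SSL(H)$}{SSL(H)}}

Wang's system $\SSL$ consists of multi-agent S5 for the operators $K_a$, replacement of provable equivalents under $S_a$, and the schemes
\[
\textbf{(S1)}\ S_a\varphi\to K_a\varphi,\qquad
\textbf{(S2)}\ S_a\varphi\to\neg K_b\varphi\ \ (b\ne a),\qquad
\textbf{(S4)}\ S_a\varphi\to K_aS_a\varphi .
\]
The system $\SSL(H)$ adds one cut-and-paste scheme for each cut $(L,R)$ and each pair $c,d$ of its monitors, possibly equal:
\[
\textbf{(CP)}\qquad
\Bigl(\hK_c\bigwedge_{a\in L}K_a\varphi_a\Bigr)\land\Bigl(\hK_d\bigwedge_{a\in R}K_a\varphi_a\Bigr)\ \to\ \hK_c\hK_d\bigwedge_{a\in A}K_a\varphi_a .
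\]
We write $\Phi\vdash\varphi$ if some finite conjunction of members of $\Phi$ provably implies $\varphi$.

\subsection{A derived principle}

\begin{proposition}\label{prop:owner}
If $c,d$ monitor $(L,R)$, $a\in L$ and $b\in R$, then $\SSL(H)$ proves
\[
\neg(\hK_cS_a\varphi\land\hK_dS_b\varphi).
\]
\end{proposition}

\begin{proof}
In (CP), take $\varphi_a=S_a\varphi$, $\varphi_b=S_b\varphi$, and $\top$ for the other agents. By (S4), $\hK_cS_a\varphi\land\hK_dS_b\varphi$ implies the antecedent. The consequent implies $\hK_c\hK_d(S_a\varphi\land S_b\varphi)$, which is refutable by (S1) and (S2).
\end{proof}

\subsection{Underivability in \texorpdfstring{$\SSL$}{SSL}: countermodels}

\begin{definition}[Robust network]
The network is \emph{robust} if $n\ge3$ and, for every agent $c$, the channels not containing $c$ connect $A\setminus\{c\}$.
\end{definition}

The second condition says exactly that every monitor of a cut is alone on its side. Indeed, $c\in L$ monitors $(L,R)$ if and only if no channel avoiding $c$ joins $L\setminus\{c\}$ to $R$.

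\begin{proposition}\label{prop:counter}
If $H$ is not robust, then an instance of Proposition~\ref{prop:owner} with $\varphi=p$ fails in some $M_{ab}$. In particular, it is not a theorem of $\SSL$.
\end{proposition}

\begin{proof}
If $A=\{a,b\}$, use the cut $(\{a\},\{b\})$ with $c=b$ and $d=a$. Otherwise some cut $(L,R)$ has a monitor $c\in L$ with $L\ne\{c\}$. Take $d=c$, $a\in L\setminus\{c\}$ and $b\in R$. In both cases $c\ne a$ and $d\ne b$, so Example~\ref{ex:running} applies. The last claim follows from the soundness of $\SSL$~\cite{wang}.
\end{proof}

\section{Soundness and Completeness}\label{sec:meta}

\subsection{Soundness and the canonical model}

\begin{lemma}\label{lem:canonical}
$\SSL(H)$ is sound and strongly complete for models with pasting.
\end{lemma}

\begin{proof}
Wang's soundness proof applies to all models, so only (CP) needs checking. Suppose its antecedent holds at $W$, with witnesses $X\sim_cW\sim_dY$. The pasted facet $Z$ satisfies every $K_a\varphi_a$. If $d\in L$, then $W\sim_cX\sim_dZ$. If $d\in R$, then $W\sim_cW\sim_dZ$. So the consequent holds at $W$.

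For completeness, carry out the canonical construction of~\cite[Sections~5.2--5.4]{wang} with maximal $\SSL(H)$-consistent sets as facets. Thus $\Gamma\sim_a\Delta$ if the two sets contain the same formulas $K_a\varphi$, and $N_a(v_a(\Gamma))$ consists of the sets $\{\Delta\mid\varphi\in\Delta\}$ with $S_a\varphi\in\Gamma$. The proofs of (SN) and of the truth lemma require only that the system contain the axioms and rules of $\SSL$.

It remains to check pasting. Let $\Gamma\sim_c\Theta\sim_d\Delta$, where $c,d$ monitor $(L,R)$, and consider
\[
\{K_a\varphi\in\Gamma\mid a\in L\}\cup\{K_a\varphi\in\Delta\mid a\in R\}.
\]
Any finite subset follows from a conjunction $\bigwedge_{a\in A}K_a\varphi_a$ of members of this set. The corresponding antecedent of (CP) belongs to $\Theta$. Hence so does the consequent, and the conjunction is consistent. A maximal consistent extension of the displayed set is the required facet.
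\end{proof}

\subsection{Coloured forests}

Let $F$ be a forest whose edges are coloured by agents. For $B\subseteq A$, let $[w]_B$ be the set of nodes joined to $w$ by a path with all colours in $B$, and write $[w]_a$ for $[w]_{\{a\}}$. A tuple of nodes $(w_a)_{a\in A}$ is \emph{consistent} if $[w_a]_e=[w_b]_e$ whenever $a,b\in e\in H$.

Let $J(F)$ be the complex with vertices $(a,[w]_a)$ and with a facet $\{(a,[w_a]_a)\mid a\in A\}$ for each consistent tuple. It is dealer-free, with $m_e(a,[w]_a)=[w]_e$. The constant tuple at $w$ gives a facet $X_w$. Since $n\ge2$ and paths in a forest are unique, different nodes give different facets.

A consistent tuple lies in one tree, because $H$ is connected. Each edge of the subtree spanned by a tuple defines a cut, according to the side of the edge on which each $w_a$ lies. The edge is on the path from $w_a$ to $w_b$ exactly when this cut separates $a$ from $b$. Hence, for tuples in one tree:
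\begin{equation}\label{eq:consistent}
\text{a tuple is consistent iff the colour of each spanned edge monitors that edge's cut.}
\end{equation}

A map $h$ from nodes to $\Fac(M)$ is a \emph{homomorphism} if $h(w)\sim_ah(w')$ for every edge $ww'$ of colour $a$.

\begin{lemma}[Tree lemma]\label{lem:tree}
Let $M$ have pasting and let $h$ be a homomorphism from $F$ to $M$. For every consistent tuple $(w_a)$ there is a facet $Z$ of $M$ with $Z\sim_ah(w_a)$ for all $a$.
\end{lemma}

\begin{proof}
We use induction on the number of edges of the spanned subtree. If there are none, the tuple is constant and the claim is trivial. Otherwise choose an edge $pq$ of the subtree. Let $c$ be its colour and $(L,R)$ its cut, with $L$ on the side of $p$. Let $T$ be the set of monitors of the cut. By~\eqref{eq:consistent}, $c\in T$.

Replace $w_b$ by $p$ for all $b\in R$. The new tuple is consistent, since for $a\in L$ and $b\in R$ the path from $w_a$ to $p$ is part of the path from $w_a$ to $w_b$. It spans fewer edges, so induction gives a facet $X$ with
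\[
X\sim_ah(w_a)\ \text{ for }a\in L,\qquad X\sim_Rh(p).
\]
We claim that a $T$-path joins $X$ to $h(p)$. If $c\in R$, then $X\sim_ch(p)$. If $c\in L$, then $X\sim_ch(w_c)$. In this case every crossing channel $e$ contains $c$ and some $b\in R$, so the path from $w_c$ to $p$ has all its colours in $e$. As this holds for every crossing $e$, the colours lie in $T$. The image of that path under $h$ proves the claim.

Symmetrically, there is a facet $Y$ with $Y\sim_bh(w_b)$ for $b\in R$ that is joined to $h(q)$ by a $T$-path. Since $h(p)\sim_ch(q)$, a $T$-path joins $X$ to $Y$. Lemma~\ref{lem:paths} gives $Z$.
\end{proof}

\subsection{Passing to finite complexes}

We use the following result~\cite[Theorem~1.2]{bgo}. \emph{Let $\alpha$ be a sentence of the guarded fragment of first-order logic, and let $\beta$ be a finite disjunction of existentially closed conjunctions of atoms. If $\alpha\land\neg\beta$ has a model, then it has a finite model.}

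Suppose that the vertices of a complex carry finitely many labels, and that each label determines a colour. The \emph{pattern} of a facet is its tuple $\pi=(\pi_a)_{a\in A}$ of labels. A \emph{demand} is a pair $(\ell,Q)$, where $Q$ is a set of patterns containing the label $\ell$. It is \emph{met} if every vertex labelled $\ell$ lies in a facet with pattern in $Q$.

\begin{lemma}\label{lem:finite}
For every dealer-free complex $C$ labelled in this way, there is a finite labelled dealer-free complex that has the same patterns and meets every demand met by $C$.
\end{lemma}

\begin{proof}
Let $P$ be the set of patterns of $C$. Use variables $\bar y=(y_e)_{e\in H}$, and let $\bar y_a$ list those with $a\in e$. Take a relation symbol $E_\pi$ for each $\pi\in P$ and a symbol $V_\ell$ for each label occurring in $C$. Let $\alpha$ be the conjunction of the guarded sentences
\[
\exists\bar y\,E_\pi(\bar y),\qquad
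\forall\bar y\,\Bigl(E_\pi(\bar y)\to\bigwedge_aV_{\pi_a}(\bar y_a)\Bigr)
\]
for $\pi\in P$, together with
\[
\forall\bar y_a\,\Bigl(V_\ell(\bar y_a)\to\bigvee_{\pi\in Q}\exists(\bar y\setminus\bar y_a)\,E_\pi(\bar y)\Bigr)
\]
for each demand $(\ell,Q)$ met by $C$, where $Q\subseteq P$ and $a$ is the colour of $\ell$. Let $\beta$ be the disjunction of $\exists\bar y\bigwedge_aV_{\pi_a}(\bar y_a)$ over all label tuples $\pi\notin P$.

Interpret $E_\pi$ and $V_\ell$ by the tuples of channel values of the facets with pattern $\pi$ and of the vertices with label $\ell$. This satisfies $\alpha$, and it refutes $\beta$ because $C$ is dealer-free. So $\alpha\land\neg\beta$ has a finite model.

In that model, take as vertices the pairs $(\ell,\bar y_a)$ with $V_\ell(\bar y_a)$. Let $m_e$ read off $y_e$, and let the facets be all tuples that agree on the channels. By $\neg\beta$, all patterns lie in $P$. By $\alpha$, all patterns in $P$ occur and the demands are met. In particular, every vertex lies in a facet.
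\end{proof}

\subsection{Dealer-free representation theorem}

\begin{theorem}\label{thm:rep}
Let $H$ be connected. A model has a dealer-free cover over $H$ if and only if it has pasting. A finite model with pasting has a finite dealer-free cover.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{lem:necessary}. Suppose $M$ has pasting. Its \emph{unravelling} $F$ has as nodes the sequences
\[
X_0a_1X_1\cdots a_kX_k\qquad\text{with $k\ge0$, $X_{i-1}\sim_{a_i}X_i$ and $a_i\ne a_{i+1}$.}
\]
An edge of colour $a$ joins $w$ to $waY$. Let $h(w)$ be the last facet of $w$. The class $[w]_a$ consists of a top node and all its children along $a$-edges, so $h$ maps it onto $\St(v_a(h(w)))$.

Put $f(X_w)=h(w)$. Map every other facet of $J(F)$ to a facet given by Lemma~\ref{lem:tree}. Then $f$ maps the star of $(a,[w]_a)$ into $\St(v_a(h(w)))$. The facets $X_{w'}$ with $w'\in[w]_a$ show that this map is onto, and the roots show that $f$ is surjective. So $J(F)$ is a dealer-free cover.

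Now let $M$ have $k<\infty$ facets. Label $(a,[w]_a)$ by the vertex $v_a(h(w))$. The patterns are the vertex tuples of the facets of $M$, and every demand $(\pi_a,\{\pi\})$ is met. Let $C$ be the finite complex from Lemma~\ref{lem:finite}.

Several facets of $M$ may have the same pattern. We separate them by additive shares, as in~\cite{wang}, but impose no constraint on the sum. Replace each vertex $v$ of $C$ by the pairs $(v,r)$ with $r\in\mathbb Z/k$, and put $m_e(v,r)=m_e(v)$. The facets of this dealer-free complex are the pairs $(X,\sigma)$ with $X\in\Fac(C)$ and $\sigma\in(\mathbb Z/k)^A$. For each pattern $\pi$, fix a surjection $\rho_\pi$ from $\mathbb Z/k$ onto the facets of $M$ with vertices $\pi$. Send $(X,\sigma)$ to $\rho_\pi(\sum_a\sigma_a)$, where $\pi$ is the pattern of $X$.

This map is surjective and sends stars into stars. It sends them onto stars because the demands are met and because, with one share fixed, the sum can still take every value.
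\end{proof}

\subsection{Completeness and the role of the network}

\begin{theorem}\label{thm:complete}
For connected $H$, the system $\SSL(H)$ is sound and strongly complete for dealer-free models over $H$, and for models on protocol complexes over $H$.
\end{theorem}

\begin{proof}
Soundness follows from Lemmas~\ref{lem:necessary} and~\ref{lem:canonical}. A consistent set holds at a facet of a model with pasting. By Theorem~\ref{thm:rep} and Lemma~\ref{lem:cover}, it holds at a facet of a dealer-free model. Proposition~\ref{prop:protocol} transfers both statements to protocol complexes.
\end{proof}

\begin{theorem}\label{thm:robust}
For connected $H$, the following are equivalent.
\begin{enumerate}
\item $H$ is robust.
\item Every model has a dealer-free cover over $H$.
\item Each three-facet model $M_{ab}$ has a dealer-free cover over $H$.
\item $\SSL$ is strongly complete for dealer-free models over $H$.
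\item $\SSL$ proves every one-variable formula of modal depth at most two that is valid on these models.
\end{enumerate}
\end{theorem}

\begin{proof}
If $H$ is robust, every monitor is alone on its side. Since $n\ge3$, no cut has two monitors. Pasting then concerns only the cuts between $\{c\}$ and $A\setminus\{c\}$ with $X\sim_cY$, where $X$ or $Y$ itself serves as $Z$. So every model has pasting, and (1) implies (2).

Clearly (2) implies (3), and (4) implies (5). By Wang's strong completeness theorem and Lemma~\ref{lem:cover}, (2) implies (4). Finally, if $H$ is not robust, the formula of Proposition~\ref{prop:counter} is valid on dealer-free models and fails in some $M_{ab}$. This refutes both (3) and (5).
\end{proof}

\section{Complexity}\label{sec:complexity}

Call a formula \emph{$H$-satisfiable} if it holds at a facet of a dealer-free model over $H$. By Theorem~\ref{thm:rep}, we may equally use models with pasting.

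\begin{theorem}\label{thm:complexity}
Let $H$ be a fixed connected network.
\begin{enumerate}
\item If no cut has two monitors, $H$-satisfiability is PSPACE-complete.
\item If some cut has at least two monitors, it is NEXPTIME-hard.
\item If $H$ is a graph, it is in NEXPTIME.
\item It is always in 2EXPTIME. It is 2EXPTIME-complete for the four-agent network
\[
H_4=\bigl\{\{a,c\},\{b,c\},\{a,b,c,d\}\bigr\}.
\]
\end{enumerate}
\end{theorem}

In a connected graph, a cut has two monitors exactly when its only crossing edge is a bridge. Theorems~\ref{thm:robust} and~\ref{thm:complexity} therefore give the table in the introduction.

\subsection{Lower bounds}

\begin{proof}[Proof of hardness in Theorem~\ref{thm:complexity}(1)]
Say that $c$ \emph{guards} a non-empty set $R$ if $c\notin R$ and $c$ monitors $(A\setminus R,R)$. Every agent $c$ guards $A\setminus\{c\}$. Let $R$ be minimal among all guarded sets, let $c$ guard it, and let $a\in R$. We claim that $a$ guards only $A\setminus\{a\}$.

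Suppose $a$ guards another set $D$. Then she also guards $A\setminus(D\cup\{a\})$, so we may assume $c\notin D$. By minimality, $D\setminus R$ is non-empty. Consider a channel meeting $D\setminus R$ and its complement. If it leaves $D$, it contains $a$, hence meets $R$, hence contains $c$. If it meets $R$, it contains $c$, hence leaves $D$, hence contains $a$. So $a$ and $c$ monitor the same cut, contrary to the hypothesis.

Applying the claim to a minimal guarded subset of $A\setminus\{a\}$ gives a second agent $b$ who guards only $A\setminus\{b\}$. Take any S5 model for $a$ and $b$, and give all other agents the identity relation. The result has pasting. For a monitor $a$ or $b$ this holds because she is alone on her side, and for any other monitor because $X=Y$. Hence two-agent S5 satisfiability, which is PSPACE-hard~\cite{hm}, reduces to $H$-satisfiability.
\end{proof}

For the other two reductions, a \emph{register of agent $g$} is a tuple $(K_gp_1,\dots,K_gp_m)$ with fresh variables. Its value is a bit string determined by the vertex of $g$. Equality and successor between registers are expressed by Boolean formulas of polynomial size. Let $u^{(i)}$ be $u$ with bit $i$ flipped. For $m$-bit registers $u$ of $c$ and $u'$ of $d\ne c$, put
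\[
\Gen_{c,d}(u,u')=\hK_c(u'=u)\land\bigwedge_{i=1}^m\hK_c(u'=u^{(i)})\land\hK_d(u=u').
\]
Where this formula holds throughout, a $c$-step followed by a $d$-step can keep $u$ or flip any chosen bit, and ends with $u=u'$. So $m$ such double steps reach $u=u'=z$ for any given $z$.

\begin{proof}[Proof of Theorem~\ref{thm:complexity}(2)]
We reduce from the following NEXPTIME-complete problem~\cite{boas}. Given a finite set of tiles with matching relations, a distinguished tile, and $k$ in unary, decide whether the $2^k\times2^k$ square can be tiled with the distinguished tile at the origin. Encode positions by $m=2k$ bits.

Let $c\ne d$ monitor $(L,R)$, and choose $a\in L$ and $b\in R$. Use position registers $u,u',x,y$ of $c,d,a,b$ respectively, and tile registers $\xi$ of $a$ and $\eta$ of $b$. Let $\psi$ be the conjunction of:
\begin{enumerate}
\item[(i)] $\Gen_{c,d}(u,u')$;
\item[(ii)] $\hK_c(x=u)$ if $a\ne c$, and $\hK_d(x=u')$ if $a=c$; likewise for $b$ and $y$;
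\item[(iii)] $\xi$ and $\eta$ encode tiles; if $x$ is the origin, then $\xi$ is the distinguished tile; if $x=y$, then $\xi=\eta$; if $y$ is the right or upper neighbour of $x$, then $\xi$ and $\eta$ match accordingly.
\end{enumerate}
Put $\theta=(K_cK_d)^{m+2}\psi$.

Suppose $\theta$ holds in a model with pasting. By (i) and (ii), for every position $z$ there are facets $X_z$ with $x=z$ and $Y_z$ with $y=z$ within $m+1$ double steps. Lemma~\ref{lem:paths} pastes any $X_z$ with any $Y_{z'}$. The result is $\sim_c$-related to one of the two, so it satisfies (iii). Taking $z'=z$ shows that $\xi$ at $X_z$ equals $\eta$ at $Y_z$. Taking neighbouring positions shows that these common values form a tiling.

Conversely, let $\tau$ be a tiling. Let the vertices of an agent be all assignments to the position registers she owns, and let every tuple be a facet. This complex is dealer-free, with constant $m_e$. Set $\xi=\tau(x)$ and $\eta=\tau(y)$, and evaluate each variable according to its owner's vertex. Each diamond in (i) and (ii) asks only for a change in another agent's register. So $\psi$ holds everywhere.
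\end{proof}

\begin{proof}[Proof of hardness in Theorem~\ref{thm:complexity}(4)]
Every language in 2EXPTIME is accepted by an alternating machine using $2^m$ cells, with $m$ polynomial in the input length~\cite{cks}. We may assume that all computations halt and that each non-halting configuration has two successors. Write a configuration as a word $\kappa$ indexed by $\mathbb Z/2^m$, with the state recorded in the scanned cell. Its $i$th successor, for $i\in\{0,1\}$, is computed cell by cell by a local rule $\delta_i(\kappa(z-1),\kappa(z),\kappa(z+1))$. Let $\kappa_0$ be the initial configuration.

For $g\in\{a,b\}$, let $\bar g$ be the other of these two agents. Agent $g$ has a position register $x_g$ and symbol registers $\xi_g^{-1},\xi_g^0,\xi_g^1$. Agent $c$ has a position register $u$, symbol registers $\gamma_a,\gamma_b$, and four one-bit registers $\mu_{g,i}$. Let $\psi$ say that all symbol registers encode symbols and that, for both $g$:
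\begin{enumerate}
\item[(i)] $\Gen_{c,g}(u,x_g)$;
\item[(ii)] if $u=x_g+j$, then $\gamma_g=\xi_g^j$, for $j\in\{-1,0,1\}$;
\item[(iii)] if $\mu_{g,i}$ and $x_a=x_b$, then $\xi_{\bar g}^0=\delta_i(\xi_g^{-1},\xi_g^0,\xi_g^1)$, for $i\in\{0,1\}$;
\item[(iv)] $\xi_g^0$ does not record a rejecting state; if it records a universal state, then $\hK_g\mu_{g,0}\land\hK_g\mu_{g,1}$; if it records an existential state, then $\hK_g\mu_{g,0}\lor\hK_g\mu_{g,1}$.
\end{enumerate}
The formula
\[
\theta=K_dK_a\psi\land K_aK_c\bigl(\xi_a^0=\kappa_0(x_a)\bigr)
\]
has polynomial size, since $\kappa_0$ is blank outside the input.

Suppose $\theta$ holds at $X_0$ in a model with pasting. All agents monitor the cut $(\{d\},A\setminus\{d\})$. By Lemma~\ref{lem:paths}, every $Y$ connected to $X_0$ has some $Z$ with $X_0\sim_dZ\sim_aY$. So $\psi$ holds throughout the component of $X_0$, in which we now work.

A \emph{$g$-region} is an equivalence class of facets under $\{g,c\}$-paths. Both $g$ and $c$ monitor $(\{g\},A\setminus\{g\})$. So Lemma~\ref{lem:paths} lets us replace the $g$-vertex of a facet by any $g$-vertex from the same $g$-region, keeping its other vertices.

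Let $E$ be a $g$-region. By (i), each position $z$ is the value of both $u$ and $x_g$ at some facet of $E$. Let $\kappa_E(z)$ be the value of $\gamma_g$ at one such facet. Replacement and (ii) show that $\xi_g^j=\kappa_E(x_g+j)$ everywhere in $E$. Thus each region stores a word. Every facet of the $a$-region of $X_0$ is reached by an $a$-step followed by a $c$-step, again by Lemma~\ref{lem:paths}. Hence that region stores $\kappa_0$.

Suppose $\mu_{g,i}$ holds at a facet in the $g$-region $E$ and the $\bar g$-region $E'$. For any $z$, two replacements give a facet of $E\cap E'$ with the same $c$-vertex and with $x_a=x_b=z$. By (iii), $\kappa_{E'}$ is obtained from $\kappa_E$ by the rule $\delta_i$. Now apply (iv) at the scanned position. By induction on the height of its computation tree, every stored configuration reachable from $\kappa_0$ is accepting. So the machine accepts.

Conversely, suppose the machine accepts. Let $\mathcal A$ be the set of configurations reachable from $\kappa_0$ from which it accepts. The vertices of $a$ and of $b$ are the pairs $(\kappa,z)$ with $\kappa\in\mathcal A$. Those of $c$ are the triples $(\kappa_a,\kappa_b,z)$ with $\kappa_a,\kappa_b\in\mathcal A$, and $d$ has one vertex. The channel $\{g,c\}$ requires $g$'s configuration to be $\kappa_g$, and the public channel is constant. This defines a dealer-free complex.

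At a vertex $(\kappa,z)$ of $g$, put $x_g=z$ and $\xi_g^j=\kappa(z+j)$. At $(\kappa_a,\kappa_b,z)$, put $u=z$ and $\gamma_g=\kappa_g(z)$, and let $\mu_{g,i}$ hold exactly when $\kappa_{\bar g}$ is the $i$th successor of $\kappa_g$. Then (i) holds because positions vary independently, and (ii) and (iii) hold by construction. Condition (iv) holds because $\kappa_{\bar g}$ ranges over all of $\mathcal A$ in the star of any $g$-vertex. So $\theta$ holds wherever $\kappa_a=\kappa_0$.
\end{proof}

\subsection{Preliminaries for the upper bounds}

We first remove the secrecy operators. Given $\varphi$, let $\Psi$ be the set of formulas that occur in it as arguments of secrecy operators. For an equivalence relation $\approx$ on $\Psi$, take fresh variables $q_{a,[\psi]}$. Define a translation that fixes variables, commutes with the Boolean connectives and $K_a$, and satisfies
\[
(S_a\psi)^\approx=K_a\Bigl(q_{a,[\psi]}\land\psi^\approx\land\bigwedge_{b\ne a}\neg K_b\psi^\approx\Bigr).
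\]

\begin{lemma}\label{lem:eliminate}
The formula $\varphi$ is $H$-satisfiable if and only if, for some $\approx$, the formula $\varphi^\approx$ and each formula $\neg(\psi^\approx\leftrightarrow\chi^\approx)$ with $\psi,\chi\in\Psi$ and $\psi\not\approx\chi$ are $H$-satisfiable.
\end{lemma}

\begin{proof}
Given a model of $\varphi$, let $\approx$ be equality of truth sets, and make $q_{a,[\psi]}$ true exactly where $S_a\psi$ holds. By (S1), (S2) and (S4), the translation preserves truth sets.

Conversely, take the disjoint union of models with pasting for the listed formulas. It has pasting and preserves the truth of formulas without secrecy operators. Let $N_a(v)$ consist of the sets $\True{\psi^\approx}$ such that $\psi\in\Psi$ and $(S_a\psi)^\approx$ holds on $\St(v)$. The last conjunct of the translation gives (SN).

We show by induction that each subformula of $\varphi$ has the same truth set as its translation. Only $S_a\psi$ needs attention, and $(S_a\psi)^\approx$ implies it by construction. If $S_a\psi$ holds at $X$, then $\True{\psi^\approx}=\True{\chi^\approx}$ for some $\chi\in\Psi$ with $(S_a\chi)^\approx$ true at $X$. The union separates inequivalent members of $\Psi$, so $\psi\approx\chi$. Hence $(S_a\psi)^\approx$ holds at $X$.
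\end{proof}

Each translated formula has $O(|\varphi|)$ distinct subformulas. The relation $\approx$ can be guessed or enumerated. It therefore suffices to prove the upper bounds for a formula $\theta$ without secrecy operators, in terms of the number $s$ of its subformulas $\sigma_1,\dots,\sigma_s$.

A \emph{type} is a set $t$ of these subformulas that respects the Boolean connectives and contains $\psi$ whenever it contains $K_a\psi$. Let $t|a$ be the set of its members of the form $K_a\psi$. Suppose each vertex $v$ of colour $a$ in a complex is labelled by a set $\lambda(v)$ of subformulas $K_a\psi$. A type $t$ \emph{fits} $X$ if $t|a=\lambda(v_a(X))$ for all $a$. The vertex $v$ is \emph{served} if, for each subformula $K_a\psi\notin\lambda(v)$, some type omitting $\psi$ fits some facet in $\St(v)$. Distances between facets are measured along $A$-paths.

\begin{lemma}\label{lem:types}
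Let $C$ be a labelled dealer-free complex in which every facet is fitted by some type. Suppose that a type containing $\theta$ fits $X_0$, and that all vertices of facets at distance less than $s$ from $X_0$ are served. Then $\theta$ holds in a model with pasting that has at most $2^s|\Fac(C)|$ facets.
\end{lemma}

\begin{proof}
Take as facets the pairs $(X,t)$ with $t$ fitting $X$. Give $(X,t)$ the vertices of $X$ and the variables in $t$, and let all neighborhoods be empty. Pasting is inherited from $C$, since every facet has a fitting type.

By induction, if a subformula $\psi$ has modal depth $k$ and $X$ is within distance $s-k$ of $X_0$, then $\psi$ holds at $(X,t)$ exactly when $\psi\in t$. For the modal step, if $K_a\chi\in t$, then every type fitting a facet in $\St(v_a(X))$ contains $K_a\chi$ and hence $\chi$. If $K_a\chi\notin t$, use that $v_a(X)$ is served.
\end{proof}

\begin{corollary}
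Every $H$-satisfiable formula has a finite dealer-free model.
\end{corollary}

\begin{proof}
For a formula without secrecy operators, label each vertex of a dealer-free model by its colour $a$ and the subformulas $K_a\psi$ true on its star. Fitting depends only on patterns, and being served is expressed by demands. So Lemmas~\ref{lem:finite} and~\ref{lem:types} give a finite model with pasting. The construction in Lemma~\ref{lem:eliminate} extends this to all formulas. Now apply Theorem~\ref{thm:rep}.
\end{proof}

We also need to control distances in $J(F)$. Suppose $F$ is a rooted tree in which consecutive edges of a branch have different colours. Then a path of one colour has at most two edges. Represent each vertex $(a,[w]_a)$ by the top node of $[w]_a$, and call the depth of that node the \emph{depth} of the vertex.

\begin{lemma}\label{lem:segments}
The path between two members of a consistent tuple splits into at most $n-1$ segments, each coloured only by monitors of a single cut.
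\end{lemma}

\begin{proof}
As an edge moves along the path from $w_a$ to $w_b$, the side of its cut that contains $a$ can only grow. So at most $n-1$ cuts occur, each on consecutive edges. Apply~\eqref{eq:consistent}.
\end{proof}

If the representing nodes of each facet in a subcomplex are within distance $r$ of one another, then a facet at distance $j$ from the root facet has only vertices of depth at most $rj$. This follows by induction on $j$, since consecutive facets share a vertex.

\subsection{Upper bounds}

Let $F_s$ be the tree of words $(a_1,i_1)\cdots(a_k,i_k)$ with $a_j\in A$, $1\le i_j\le s$ and $a_j\ne a_{j+1}$. The edge from $w$ to $w(a,i)$ has colour $a$. A \emph{tableau} assigns types $t_w$ to the nodes so that:
\begin{enumerate}
\item[(T1)] the type of the root contains $\theta$;
\item[(T2)] $t_w|a=t_{w(a,i)}|a$, and if $\sigma_i=K_a\psi\notin t_w$, then $\psi\notin t_{w(a,i)}$;
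\item[(T3)] for each consistent tuple $(w_a)$, some type $t$ has $t|a=t_{w_a}|a$ for all $a$.
\end{enumerate}
A tableau exists if and only if $\theta$ is $H$-satisfiable. Given a model with pasting, map the root to a facet satisfying $\theta$. Map each child to a witness required by (T2), or to the image of its parent if none is required. The types of the images satisfy (T3) by Lemma~\ref{lem:tree}. Conversely, label $(a,[w]_a)$ by $t_w|a$ and apply Lemma~\ref{lem:types} to $J(F_s)$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:complexity}(4)]
A top-down tree automaton of size $2^{O(s)}$ checks (T1) and (T2). A nondeterministic B\"uchi tree automaton of size $2^{O(s)}$ recognizes the failure of (T3), as follows. It guesses labels $(\ell_a)$ that no type fits, and sends one token for each agent down from the root. Token $a$ must eventually stop at a node $w$ with $t_w|a=\ell_a$. If the set $B$ of tokens passing along an edge is neither empty nor $A$, the colour of that edge must monitor $(B,A\setminus B)$. By~\eqref{eq:consistent}, this permits exactly the consistent tuples.

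So a tableau exists if and only if the language of the first automaton is not included in that of the second. Inclusion of such automata is decidable in exponential time, by complementation and an emptiness test~\cite{ms}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:complexity}(1)]
Each segment in Lemma~\ref{lem:segments} now has one colour, so consistent tuples have diameter at most $2n$. It is therefore enough to find a tableau on $F_s$ truncated at depth $2ns$. Indeed, facets at distance less than $s$ from the root facet have vertices of depth at most $2n(s-1)$. These vertices are served by (T2), so Lemma~\ref{lem:types} applies.

Each consistent tuple lies within $2n$ levels below its lowest common ancestor. Such a window has polynomially many nodes, since $n$ is fixed. An alternating algorithm guesses the types in the window at the root and checks (T1)--(T3) there. It then moves universally to a child, keeps the types already chosen below that child, guesses one further level, and checks (T2) and (T3) again. It continues down to the truncation depth. The type of each node is chosen once, so the algorithm accepts exactly when a truncated tableau exists. It runs in alternating polynomial time, which is PSPACE~\cite{cks}.
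\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}(3)]
Let $\theta$ hold at $X_0$ in a model $M$ with pasting. We construct such a model with $2^{O(s^2)}$ facets. This suffices, since pasting and the truth of $\theta$ can be checked in time polynomial in $s$ and the size of a guessed model.

\emph{Selection.} For each vertex $v$ of $M$, choose $W(v)\subseteq\St(v)$ of size at most $(n+1)2^s$ with two properties. First, every type realized in $\St(v)$ is realized in $W(v)$. Second, for each agent $b$ and type $t$, if some member of $\St(v)$ is $\sim_b$-related to a facet of type $t$, then so is some member of $W(v)$.

Let $F$ be the part of the unravelling with root $X_0$ in which always $X_i\in W(v_{a_i}(X_{i-1}))$. Label $J(F)$ using the types of the facets $h(w)$. By Lemma~\ref{lem:tree}, every facet has a fitting type.

The \emph{word} of a node is its sequence of colours. The \emph{address} of a vertex of colour $a$ is the word of its top node followed by $a$. Keep a vertex if its address has no four consecutive letters $abab$ with $\{a,b\}$ a bridge. Let $C$ consist of the facets of $J(F)$ whose vertices are all kept. It is dealer-free and contains the root facet.

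\emph{Every vertex of $C$ is served.} Let $v$ be a kept vertex of colour $a$, and let $t$ be a type realized in the corresponding star of $M$. We find a facet of $C$ that contains $v$ and is fitted by $t$. The top node of $v$ has an $a$-child $w$ with $h(w)$ of type $t$, and the word of $w$ is the address of $v$. If $X_w$ belongs to $C$, we are done.

Otherwise the word of $w$ has the form $\omega aba$ with $\{a,b\}$ a bridge, and only the $b$-vertex of $X_w$ is discarded. The word $\omega$ does not end in $b$, because $v$ is kept. Let $p$ be the ancestor of $w$ with word $\omega$, and let $(L,R)$ be the cut of the bridge, with $a\in L$. Lemma~\ref{lem:paths} gives $Z$ with $h(p)\sim_aZ\sim_bh(w)$. By the choice of the sets $W(\cdot)$, the node $p$ has a grandchild $q$ with word $\omega ab$ and with $h(q)$ of type $t$.

All vertices of $X_q$ are kept, again because $\omega$ does not end in $b$. Consider the tuple equal to $w$ on $L$ and to $q$ on $R$. It is consistent, since $\{a,b\}$ is the only crossing channel and $[w]_{\{a,b\}}=[q]_{\{a,b\}}$. Its facet belongs to $C$, contains $v$, and is fitted by $t$.

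\emph{Size.} Consider the path between the top nodes of two vertices of a facet of $C$. Each segment in Lemma~\ref{lem:segments} uses one colour or the two ends of a bridge. In the second case it ascends at most three edges and descends at most three, because the vertices are kept. So the path has length at most $6n$.

Restrict $C$ to the facets whose vertices have depth at most $6ns$. This dealer-free complex contains every facet of $C$ within distance $s$ of the root facet, so Lemma~\ref{lem:types} applies to it. Since $F$ has branching $2^{O(s)}$, it has $2^{O(s^2)}$ facets.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

\subsection{Summary of the paper}

Among connected networks, Wang's representation and completeness theorems hold without a dealer exactly on the robust ones. On the others they fail already for a secret with two possible owners, and the cut-and-paste schemes supply all the missing principles. A cut with two monitors makes satisfiability NEXPTIME-hard. Adding a public channel and one further listener to the three-agent path raises it from NEXPTIME-complete to 2EXPTIME-complete.

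\subsection{Future directions}

We have not determined the exact complexity for every network that has both a channel with more than two members and a cut with two monitors. It lies between NEXPTIME and 2EXPTIME. A second question concerns coalitions, since our covers preserve individual knowledge but need not preserve distributed knowledge. Finally, the protocol of Proposition~\ref{prop:protocol} may end in a public alarm. This does not affect the logic, but it leaves open which finite models are covered by an entire protocol complex, and in how many rounds.

\end{document}
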